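# DECENTRALIZED SMOOTHING WITH PARTIAL, FULL, OR NO GRADIENT TRACKING: A SEPARATION IN COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decentralized smoothing method with a common nonsmooth regularizer can track the whole smoothed gradient, only the loss gradient, or nothing. We determine the cost of each choice on compact submanifolds when agents communicate once every $\tau$ iterations. The number of iterations needed for generalized $\varepsilon$-stationarity is $\Theta(\tau\varepsilon^{-7/2})$ without tracking, $\widetilde\Theta(\tau\varepsilon^{-3})$ with full tracking, and $\Theta(\varepsilon^{-3}+\tau\varepsilon^{-2})$ with partial tracking. The lower bounds use two agents and cover every constant tuning in the usual step-size range. In particular, full tracking attains the order $\varepsilon^{-3}$ that it was recently argued to miss. Of the three rules, however, only partial tracking gains a polynomial factor from local steps. With a horizon-free schedule it needs only $\mathcal O(\varepsilon^{-2})$ communication rounds, which is the optimal order, and its leading iteration term is independent of the network.

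## 1 INTRODUCTION

A network of $n$ agents seeks a stationary point of

$$\min_{x\in\mathcal M}\ F(x):=\bar f(x)+h(x),\qquad \bar f=\frac1n\sum_{i=1}^nf_i. \tag{1.1}$$

Here $\mathcal M$ is a compact embedded submanifold, the smooth loss $f_i$ is private to agent $i$, and the convex Lipschitz regularizer $h$ is known to everyone. Row-sparse PCA with distributed data is a standard example.

Smoothing methods replace $h$ by its Moreau envelope $h_\mu$. They need only loss gradients, the ambient proximal map of $h$, and projections onto $\mathcal M$. On one machine they take $\mathcal O(\varepsilon^{-3})$ iterations (Beck & Rosset, 2023; Peng et al., 2023). Anonymous (2026) obtained the same order of iterations and communication rounds over a network with DSPGT, which tracks the gradients of the $f_i$ and leaves $h_\mu$ out of the tracker.

That paper argues that tracking the full gradient loses this order, because a factor $1/\mu$ enters the tracking recursion. It proves no lower bound, and in its experiments the two trackers are nearly indistinguishable. So what does leaving the regularizer out of the tracker save? And what would be lost by leaving out the losses too?

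The answer appears when iterations and communication are counted separately. We let the agents exchange messages only at selected iterations, with the update otherwise unchanged. Table 1 gives the result.

**Table 1:** Complexity with one exchange every $\tau$ iterations. The tilde hides one factor $\log(1/\varepsilon)$. DRSM and THANOS are the closest earlier methods of their types and use their own stationarity measures.

| Tracked gradient | Iterations | Exchanges at the best $\tau$ | Earlier bound |
|---|---|---|---|
| none | $\Theta(\tau\varepsilon^{-7/2})$ | $\Theta(\varepsilon^{-7/2})$ | $\mathcal O(\varepsilon^{-4}\log^2\varepsilon^{-1})$, DRSM |
| $f_i+h_\mu$ (full) | $\widetilde\Theta(\tau\varepsilon^{-3})$ | $\widetilde\Theta(\varepsilon^{-3})$ | $\mathcal O(\varepsilon^{-4})$, THANOS |
| $f_i$ (partial) | $\Theta(\varepsilon^{-3}+\tau\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ | $\mathcal O(\varepsilon^{-3})$, DSPGT |

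The paper makes three contributions.

- **Partial tracking.** We reduce the communication of DSPGT from $\mathcal O(\varepsilon^{-3})$ to $\mathcal O(\varepsilon^{-2})$ rounds, with the same local oracles and no inner solver. The network disappears from the leading iteration term. With Chebyshev mixing, the round count matches the smooth Euclidean lower bound up to $\log n$.
- **Full tracking.** We prove that it attains $\mathcal O(\varepsilon^{-3})$ under the polynomial schedule of DSPGT. We also prove that it needs $\widetilde\Omega(\varepsilon^{-3})$ exchanges for every period $\tau$. This holds even if the tracker starts exact and the outputs are averaged exactly.
- **No tracking.** We show that the exact exponent is $7/2$. The upper bound holds for every convex Lipschitz regularizer, and a single group-lasso block attains it.

## 2 RELATED WORK AND ORACLE COMPARISON

**Nonsmooth optimization on manifolds.** The subgradient method DRSM (Wang et al., 2024) and the full-tracking smoothing method THANOS (Wang & Liu, 2023) treat the Stiefel manifold. DR-ProxGT (Wang et al., 2025) takes $\mathcal O(\varepsilon^{-2})$ outer iterations, each solving a composite problem over a tangent space. Xiong et al. (2026) study an EXTRA scheme with a Riemannian proximal step. Thus the order $\varepsilon^{-2}$ is known for a stronger local oracle than ours. In the centralized setting, Si et al. (2026) reach that order with ambient proximal maps under a compatibility condition on $(\mathcal M,h)$. We impose no such condition.

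**Local steps.** Gradient tracking with skipped exchanges is a special case of tracking over time-varying graphs (Nedic et al., 2017). Nguyen et al. (2023) and Liu et al. (2023) analyze it and related schemes for smooth objectives. Their round bounds grow with the smoothness constant, here $1/\mu$. The idea of taking many cheap steps per expensive one underlies gradient sliding (Lan, 2016) and federated drift correction (Karimireddy et al., 2020; Jiang et al., 2024).

**Tools and lower bounds.** Applying Jensen's inequality to the regularizer values at the local iterates is the idea of Anonymous (2026), and our tracking bounds rest on it. The tracker-free bound combines the Moreau-envelope potential (Davis & Drusvyatskiy, 2019; Li et al., 2021) with the inexact oracles of Devolder et al. (2014). The $\Omega(\varepsilon^{-2})$ round bound is known (Sun & Hong, 2019; Lu & De Sa, 2021), and we only transfer it to our class. Our tracker-free instance is related in spirit to the bias constructions of Glasgow et al. (2022) for federated averaging.

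## 3 THREE TRACKING RULES WITH INTERMITTENT COMMUNICATION

### 3.1 PROBLEM CLASS, NETWORK, AND STATIONARITY

An *instance* consists of (1.1) and a point $x_0\in\mathcal M$ such that:

- $\mathcal M$ is a compact $C^3$ submanifold of a Euclidean space, with reach at least $1$;
- each $\nabla f_i$ is $1$-Lipschitz on $\operatorname{conv}\mathcal M$ and has norm at most $1$ on $\mathcal M$;
- $h$ is convex and $1$-Lipschitz on the ambient space;
- $F(x_0)-\min_{\mathcal M}F\le1$.

Other constants reduce to these by rescaling. The dimension and diameter of $\mathcal M$ are unrestricted. We write $P_x$ for the projector onto $T_x\mathcal M$, and set $\operatorname{grad}=P_x\nabla$ and $F_\mu=\bar f+h_\mu$. The letters $c,C$ denote positive absolute constants.

The mixing matrix $W$ is nonnegative and doubly stochastic, but need not be symmetric. We assume $W_{ii}\ge1/2$, which replacing $W$ by $(I+W)/2$ ensures, and $\gamma:=1-\|W-n^{-1}\mathbf 1\mathbf 1^\top\|_2>0$. Define

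$$N=\begin{cases}1,&\text{if }W_{il}\ge 1/(4n)\text{ for all }i,l,\\ \sqrt n\,\gamma^{-3},&\text{otherwise.}\end{cases}$$

For a collection $\mathbf a=(a_i)$, let $\hat a$ be its average, $|\mathbf a|^2=n^{-1}\sum_i\|a_i\|^2$, and $D(\mathbf a)=|(a_i-\hat a)_i|$.

**Definition 3.1** (Generalized stationarity)**.** *For $x\in\mathcal M$ and $\mathbf x\in\mathcal M^n$, let*

$$S(x)=\inf_{y,\ z\in\partial h(y)}\max\big\{\|P_x(\nabla\bar f(x)+z)\|,\ \|x-y\|\big\},\qquad \mathcal S(\mathbf x)^2=\frac1n\sum_iS(x_i)^2+D(\mathbf x)^2 .$$

*A random output is $\varepsilon$-stationary if $\mathbb E\,\mathcal S(\mathbf x)^2\le\varepsilon^2$.*

This is a mean-square version of Definition 3.1 of Anonymous (2026), which bounds the two distances almost surely. Section 4 explains how to recover that form for both trackers.

### 3.2 A COMMON RECURSION

Let $b_{i,k}$ be the tracked vector. The three rules are

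$$b_{i,k}=0\ \ \text{(none)},\qquad b_{i,k}=\operatorname{grad}f_i(x_{i,k})\ \ \text{(partial)},\qquad b_{i,k}=\operatorname{grad}(f_i+h_{\mu_k})(x_{i,k})\ \ \text{(full)}.$$

**Algorithm 1** Decentralized smoothing with intermittent exchanges

**Require:** budget $K\ge2$, sequences $\alpha_k,\mu_k$, exchange times $0=k_0<k_1<\cdots$

1. Set $x_{i,0}=x_0$ and $s_{i,0}=b_{i,0}$.
2. For $k=0,\dots,K-1$, take $W_k=W$ at exchange times and $W_k=I$ otherwise, and compute
$$\begin{aligned}v_{i,k}&=P_{x_{i,k}}(s_{i,k}-b_{i,k})+\operatorname{grad}(f_i+h_{\mu_k})(x_{i,k}),\\ x_{i,k+1}&\in\mathcal P_{\mathcal M}\big((W_k\mathbf x_k)_i-\alpha_kv_{i,k}\big),\\ s_{i,k+1}&=(W_k\mathbf s_k)_i+b_{i,k+1}-b_{i,k}.\end{aligned}$$
3. Return $\mathbf x_R$, with $R$ uniform on $\{\lceil K/2\rceil,\dots,K-1\}$.

Here $\mathcal P_{\mathcal M}$ is the nearest-point projection. With an exchange at every iteration, the partial rule is DSPGT and the full rule is the counterpart discussed by Anonymous (2026).

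*Epoch* $j$ consists of the iterations $k_j\le k<k_{j+1}$. Its *duration* $t_j$ is the sum of its step sizes. The schedule has *period* $\tau$ if $k_j=j\tau$.

### 3.3 A POTENTIAL AT THE LOCAL ITERATES

We use

$$\Phi_\mu(\mathbf x)=\frac1n\sum_iF_\mu(x_i),\qquad g_{i,k}=\operatorname{grad}F_{\mu_k}(x_{i,k}).$$

Mixing raises $\Phi_\mu$ by at most $CD(\mathbf x)^2$, uniformly in $\mu$, and this cost occurs only at exchanges. Moreover, $S(x_{i,k})\le\max\{\|g_{i,k}\|,\mu_k\}$, so each agent supplies its own certificate. For partial tracking, the analysis never compares values of $\nabla h_\mu$ at different agents.

## 4 CONVERGENCE GUARANTEES

**Theorem 4.1** (Partial tracking)**.** *There are absolute constants $c,C$ with the following property. Let $\alpha_k,\mu_k$ be positive and nonincreasing, with*

$$\mu_0\le1,\qquad \alpha_k\le c\mu_k,\qquad t_j\le c/N .$$

*Then partial tracking satisfies*

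$$\sum_k\alpha_k\big(|\mathbf g_k|^2+D(\mathbf x_k)^2\big)\le C,\qquad \mathbb E\,\mathcal S(\mathbf x_R)^2\le\frac{C}{K\alpha_K}+\mu_{\lceil K/2\rceil}^2 . \tag{4.1}$$

Smoothing restricts the size of a step, and the network restricts the duration of an epoch. The two restrictions do not interact.

**Corollary 4.2** (Iterations and rounds)**.** *Let $0<\varepsilon\le1$ and use partial tracking.*

*(a) With period $\tau$, $\mu=\varepsilon/2$ and $\alpha=c\min\{\mu,1/(N\tau)\}$, the output is $\varepsilon$-stationary after $\mathcal O(\varepsilon^{-3}+N\tau\varepsilon^{-2})$ iterations.*

*(b) Take $\mu_k=(k+1)^{-1/3}$ and $\alpha_k=c\min\{\mu_k,1/N\}$, and make each epoch as long as $t_j\le c/N$ permits. This horizon-free schedule needs $\mathcal O(\varepsilon^{-3}+N\varepsilon^{-2})$ iterations and $\mathcal O(N\varepsilon^{-2})$ exchanges.*

*(c) On a network with a symmetric mixing matrix $W_0$ of gap $\gamma_0$, a suitable $W$ gives $\mathcal O(\varepsilon^{-3})$ iterations and $\mathcal O(\gamma_0^{-1/2}\varepsilon^{-2}\log n)$ neighbor rounds.*

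*All implied constants are absolute.*

*Proof.* Part (a) follows from (4.1).

In (b), the right side of (4.1) is $\mathcal O(K^{-2/3}+N/K)$. Maximality and monotonicity of $\alpha_k$ give $t_j\ge c/(2N)$. Hence $K$ iterations contain at most $\min\{K,1+3NK^{2/3}\}$ exchanges. Use the first bound if $N\ge1/\varepsilon$ and the second otherwise.

For (c), use Chebyshev mixing (Scaman et al., 2017). There is a polynomial $\pi$ of degree $\mathcal O(\gamma_0^{-1/2}\log n)$ with $\pi(1)=1$ and $\|\pi(W_0)-n^{-1}\mathbf 1\mathbf 1^\top\|_2\le1/(2n)$. All entries of $\pi(W_0)$ are then at least $1/(2n)$, so $W=(I+\pi(W_0))/2$ has $N=1$. Apply (b). □

**Theorem 4.3** (Full tracking)**.** *Fix $p\in[0,1)$, and let $\alpha_k=\alpha_0(k+1)^{-p}$ and $\mu_k=\mu_0(k+1)^{-p}$ with $\mu_0\le1$. There are $c',C'>0$, depending only on $p,n,\gamma$, such that full tracking with period $\tau$ and $\alpha_0\le c'\mu_0/\tau$ satisfies (4.1) with $C'$ in place of $C$.*

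For $\tau=1$ and $p=1/3$, this gives $\mathcal O(\varepsilon^{-3})$ iterations under the schedule of DSPGT. The factor $1/\mu_k$ in the tracker therefore does not by itself worsen the exponent. For general $\tau$, the choices $p=0$, $\mu_0=\varepsilon/2$ and $\alpha_0=c'\mu_0/\tau$ give $\mathcal O(\tau\varepsilon^{-3})$.

For either tracker, one may finish by broadcasting $x_{I,R}$ from a uniformly sampled agent $I$. Consensus is then exact, the splitting distance is at most $\mu_{\lceil K/2\rceil}$ almost surely, and (4.1) bounds the expected tangent residual. This is the certificate of Anonymous (2026).

**Theorem 4.4** (No tracking)**.** *There are $c',C'>0$, depending only on $n,\gamma$, with the following property. For constant parameters with $\mu\le1$ and $\tau\alpha\le c'\mu$, and for $K\ge\tau$, the tracker-free rule with period $\tau$ satisfies*

$$\mathbb E\,\mathcal S(\mathbf x_R)^2\le C'\Big(\frac1{K\alpha}+\frac{(\tau\alpha)^2}{\mu}+\mu^2\Big). \tag{4.2}$$

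*Taking $\mu\asymp\varepsilon$ and $\tau\alpha\asymp\varepsilon^{3/2}$ gives $K=\mathcal O(\tau\varepsilon^{-7/2})$.*

**Proof outline.** Appendices A–C contain the proofs. During an epoch of duration $t$, the agents move by about $t|\mathbf v|$. The resulting error in the search direction is of order $t|\mathbf v|$ for partial tracking and $t|\mathbf v|/\mu$ for full tracking. The descent of $\Phi_\mu$ absorbs these errors when $t\lesssim1$ and $t\lesssim\mu$, respectively.

Without tracking, the agents stay $\mathcal O(t)$ apart. Treating this as a gradient error would put $t^2/\mu^2$ in (4.2) and give the exponent $4$. Convexity does better, because the averaged smoothing gradient is an $\mathcal O(t^2/\mu)$-subgradient of $h_\mu$.

## 5 HARD INSTANCES

Take two agents with $W_{11}=W_{22}=3/4$ and $W_{12}=W_{21}=1/4$, and fix a period $\tau$. Call constant parameters $(\alpha,\mu,K)$ with $0<\alpha\le\mu/2\le1/2$ *sufficient* for a rule if its output is $\varepsilon$-stationary on every instance. The parameters may depend on $\varepsilon$ and $\tau$.

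**Theorem 5.1** (Lower bounds)**.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $\tau\ge1$, sufficient parameters satisfy*

$$K\ge c\cdot\begin{cases}\varepsilon^{-3}+\tau\varepsilon^{-2}&\text{for partial tracking},\\ \tau\varepsilon^{-3}/\log(1/\varepsilon)&\text{for full tracking},\\ \tau\varepsilon^{-7/2}&\text{for no tracking}.\end{cases}$$

The proof is in Appendix D.

**Why full tracking fails.** Between exchanges, the full tracker is the agent's velocity, up to sign. A stiff regularizer can bring an agent to rest before the next exchange. The agent then reports almost nothing, however wrong its gradient correction is.

In our instance, $h$ is the distance to a thin kite. The agents start at its lower tip with identical gradients. As they climb, their losses press them against opposite sides. The sides cancel these forces, so the full tracker barely registers them. The agents stop at the two side corners, although the only nearby stationary point is the top vertex. After each exchange they return to their corners before communicating again. The tracking error is tiny at those moments, yet neither agent is close to stationarity. The partial tracker carries the loss gradients themselves, which the regularizer cannot cancel.

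## 6 CONCLUSION AND LIMITATIONS

With an exchange at every iteration, either tracker lowers the exponent from $7/2$ to $3$. Removing the regularizer from the tracker has a separate benefit: it lowers the communication exponent from $3$ to $2$.

Theorem 5.1 concerns Algorithm 1 with constant parameters and $\alpha\le\mu/2$. It does not cover arbitrary schedules or other drift corrections, and it does not claim that $\varepsilon^{-3}$ local operations are necessary for all algorithms. One logarithmic factor remains open for full tracking. The hard instances depend on $\varepsilon$ and on the tuning. We report no experiments.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been formally verified or refereed.

## A GEOMETRIC AND ONE-STEP ESTIMATES

Since the reach is at least $1$, for $x,y\in\mathcal M$ and $\nu\perp T_x\mathcal M$ we have

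$$|\langle\nu,y-x\rangle|\le\tfrac12\|\nu\|\|y-x\|^2,\qquad\|P_x-P_y\|\le\|x-y\|. \tag{A.1}$$

The first inequality is due to Federer (1959). The second follows from the bound $\sin(\angle(T_x\mathcal M,T_y\mathcal M)/2)\le\|x-y\|/2$ of Boissonnat et al. (2019).

The envelope $h_\mu$ is convex and $1$-Lipschitz, its gradient is $1/\mu$-Lipschitz, and $z=\nabla h_\mu(x)$ if and only if $z\in\partial h(x-\mu z)$. For $0<\mu'\le\mu$,

$$0\le h_{\mu'}-h_\mu\le\frac{\mu-\mu'}2,\qquad\|\nabla h_{\mu'}(x)-\nabla h_\mu(x)\|\le\min\Big\{2,\frac{\mu-\mu'}{\mu'}\Big\}. \tag{A.2}$$

The first bound follows from $\partial_\mu h_\mu=-\|\nabla h_\mu\|^2/2$ and extends to $h_0=h$. The second follows from $z=\nabla h_{\mu'}(x-(\mu-\mu')z)$.

From now on $\mu\le1$. By (A.1), the maps $\operatorname{grad}f_i$, $\operatorname{grad}(f_i+h_\mu)$ and $S$ are Lipschitz on $\mathcal M$ with constants $2$, $4/\mu$ and $3$. The witness $y=x-\mu\nabla h_\mu(x)$ gives

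$$S(x)\le\max\{\|\operatorname{grad}F_\mu(x)\|,\mu\}. \tag{A.3}$$

**Lemma A.1.** *If $y=\sum_lw_lx_l$ is a convex combination of points of $\mathcal M$, then $\operatorname{dist}(y,\mathcal M)\le Q:=\sum_lw_l\|x_l-y\|^2$.*

*Proof.* Let $y'$ be a nearest point and $r=\|y-y'\|$, so that $r^2\le Q$. The vector $y-y'$ is normal at $y'$. Hence (A.1) gives $r\le\frac12\sum_lw_l\|x_l-y'\|^2=\frac12(Q+r^2)\le Q$. □

**Lemma A.2** (One step)**.** *Let $U\in\{I,W\}$, $\mathbf x\in\mathcal M^n$, $v_i\in T_{x_i}\mathcal M$ and $g_i=\operatorname{grad}F_\mu(x_i)$. Set*

$$y_i=(U\mathbf x)_i,\qquad z_i=y_i-\alpha v_i,\qquad x_i^+\in\mathcal P_{\mathcal M}(z_i),\qquad Q_i=\sum_lU_{il}\|x_l-y_i\|^2 .$$

*The average $\hat Q$ is zero if $U=I$, and is at most $D(\mathbf x)^2$ if $U=W$. Moreover,*

$$\|x_i^+-y_i\|\le Q_i+2\alpha\|v_i\|, \tag{A.4}$$

$$\|x_i^+-x_i\|^2+\|x_i^+-z_i\|\le C(Q_i+\alpha^2\|v_i\|^2). \tag{A.5}$$

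*If $\alpha\le c\mu$, then*

$$\Phi_\mu(\mathbf x^+)\le\Phi_\mu(\mathbf x)-\frac\alpha2|\mathbf g|^2-\frac\alpha4|\mathbf v|^2+\frac\alpha2|\mathbf v-\mathbf g|^2+C\hat Q. \tag{A.6}$$

*Proof.* Double stochasticity gives $\hat Q=D(\mathbf x)^2-D(\mathbf y)^2$. Lemma A.1 gives $\|x_i^+-z_i\|\le Q_i+\alpha\|v_i\|$, which implies (A.4).

Since $U_{ii}\ge1/2$, we have $\|x_i-y_i\|^2\le2Q_i$. Together with $\|x_i^+-x_i\|\le2\|z_i-x_i\|$, this bounds the first term of (A.5). For the second term, take the inner product of

$$z_i-x_i^+=\sum_lU_{il}(x_l-x_i^+)-\alpha v_i$$

with its own unit direction, which is normal at $x_i^+$. Using both parts of (A.1),

$$\|z_i-x_i^+\|\le\tfrac12\big(Q_i+\|y_i-x_i^+\|^2\big)+\alpha\|v_i\|\|x_i^+-x_i\|\le C(Q_i+\alpha^2\|v_i\|^2).$$

For the descent estimate, write $z_i=\frac12(x_i-2\alpha v_i)+\frac12((2U-I)\mathbf x)_i$. The matrix $2U-I$ is nonnegative and doubly stochastic. Convexity and smoothness therefore give

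$$\sum_ih_\mu(z_i)\le\sum_i\Big(h_\mu(x_i)-\alpha\langle\nabla h_\mu(x_i),v_i\rangle+\frac{\alpha^2}\mu\|v_i\|^2\Big).$$

We also have $h_\mu(x_i^+)\le h_\mu(z_i)+\|x_i^+-z_i\|$ and

$$\bar f(x_i^+)\le\bar f(x_i)+\langle\nabla\bar f(x_i),y_i-x_i-\alpha v_i\rangle+\|x_i^+-z_i\|+\tfrac12\|x_i^+-x_i\|^2 .$$

In the mixing term, the function values cancel:

$$\sum_i\langle\nabla\bar f(x_i),y_i-x_i\rangle\le\sum_{i,l}U_{il}\Big(\bar f(x_l)-\bar f(x_i)+\tfrac12\|x_l-x_i\|^2\Big)\le\tfrac32\sum_iQ_i .$$

By (A.5) and tangency of $v_i$, these estimates yield

$$\Phi_\mu(\mathbf x^+)\le\Phi_\mu(\mathbf x)-\frac\alpha n\sum_i\langle g_i,v_i\rangle+\frac{C\alpha^2}\mu|\mathbf v|^2+C\hat Q.$$

Now use $-2\langle g,v\rangle=\|v-g\|^2-\|g\|^2-\|v\|^2$ and $\alpha\le c\mu$. □

## B CONSENSUS OVER EPOCHS

With sums taken over epoch $j$, define

$$D_j=D(\mathbf x_{k_j}),\qquad T_j=D(\mathbf s_{k_j}),\qquad m_j=\sum_k\alpha_k|\mathbf v_k|,\qquad A_j=\sum_k\alpha_k|\mathbf v_k|^2.$$

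Cauchy–Schwarz gives $m_j^2\le t_jA_j$. For $k_j<k\le k_{j+1}$, the tracker increments telescope to $\mathbf s_k=W\mathbf s_{k_j}+\mathbf b_k-\mathbf b_{k_j}$. Thus $\hat s_k=\hat b_k$ for all $k$. On this range of $k$, the same identity and (A.5) give

$$D(\mathbf s_k)\le(1-\gamma)T_j+|\mathbf b_k-\mathbf b_{k_j}|,\qquad|\mathbf x_k-\mathbf x_{k_j}|\le C(D_j+m_j). \tag{B.1}$$

**Lemma B.1.** *Suppose $t:=\sup_jt_j\le c/N$. For each of the three rules and $k_j<k\le k_{j+1}$,*

$$D(\mathbf x_k)\le(1-\gamma/2)D_j+2m_j. \tag{B.2}$$

*Proof.* Let $\delta_j=\max_{i,l}\|x_{i,k_j}-x_{l,k_j}\|$. At exchange $j$ we have $Q_i\le\delta_j^2$ and $\hat Q\le D_j^2$, so $|(Q_i)_i|\le\delta_jD_j$. By (A.4),

$$D(\mathbf x_k)\le(1-\gamma+\delta_j)D_j+2m_j.$$

It remains to show that $\delta_j\le\gamma/2$.

Suppose first that $N=\sqrt n\gamma^{-3}$. Since $\|b_{i,k}\|\le2$, (B.1) gives $|\mathbf v_k|\le C/\gamma$. If (B.2) holds in all earlier epochs, then $D_0=0$ implies $D_j\le Ct/\gamma^2$. Hence $\delta_j\le2\sqrt nD_j\le\gamma/2$ for small $c$, and induction applies.

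Suppose instead that all entries of $W$ are at least $1/(4n)$. Then $\gamma\ge1/4$, and $W$ contracts the diameter of any collection by a factor $3/4$. The telescoped tracker identity gives $\|v_{i,k}\|\le C$. By (A.4), $\delta_{j+1}\le\frac34\delta_j+2\delta_j^2+Ct$. For small $c$, induction gives $\delta_j\le1/16$. □

## C PROOFS OF THE UPPER BOUNDS

Fix a finite number of initial epochs and let $A=\sum_jA_j$. We write $\|\cdot\|_2$ for the $\ell_2$ norm of a sequence over these epochs. Sum (A.6), using (A.2) and the initial gap, to obtain

$$A+\sum_k\alpha_k|\mathbf g_k|^2\le C\Big(1+\sum_k\alpha_k|\mathbf v_k-\mathbf g_k|^2+\|D\|_2^2\Big). \tag{C.1}$$

Young's convolution inequality and (B.2) give

$$\|D\|_2^2\le\frac{16\|m\|_2^2}{\gamma^2}\le\frac{16tA}{\gamma^2},\qquad\sum_k\alpha_kD(\mathbf x_k)^2\le\frac{Ct^2A}{\gamma^2}. \tag{C.2}$$

### C.1 PROOF OF THEOREM 4.1

For partial tracking, $v_i-g_i=P_{x_i}(s_i-\operatorname{grad}\bar f(x_i))$ and $\hat s=n^{-1}\sum_l\operatorname{grad}f_l(x_l)$. Hence

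$$|\mathbf v_k-\mathbf g_k|\le D(\mathbf s_k)+3D(\mathbf x_k)\le T_j+C(D_j+m_j)$$

for $k$ in epoch $j$. By (B.1), $T_{j+1}\le(1-\gamma)T_j+C(D_j+m_j)$. Since $T_0\le1$, it follows that $\|T\|_2^2\le C(\gamma^{-1}+tA\gamma^{-4})$.

The right side of (C.1) is therefore at most

$$C\Big(1+\frac t\gamma\Big)+C\Big(\frac{t^2}{\gamma^4}+\frac t{\gamma^2}\Big)A .$$

For both values of $N$ we have $t\le16c\gamma^2$. For small $c$, the term in $A$ is absorbed by the left side. Together with (C.2), this proves the first bound in (4.1).

The second bound follows from (A.3), because the output index ranges over at least $K/3$ values, each with $\alpha_k\ge\alpha_K$. □

### C.2 PROOF OF THEOREM 4.3

Here $C'$ may depend on $p,n,\gamma$. Put $\theta=\tau\alpha_0/\mu_0$, $\bar\mu_j=\mu_{(j+1)\tau}$ and $\rho=1-\gamma/2$. The polynomial schedule satisfies

$$t_j\le\frac{2\theta\bar\mu_j}{1-p},\qquad\frac{\bar\mu_l}{\bar\mu_j}\le j-l+1\quad(l\le j),\qquad\frac{\mu_{j\tau}}{\bar\mu_j}\le1+\frac1j\quad(j\ge1).$$

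In particular, Lemmas A.2 and B.1 apply when $\theta$ is small. For $k_j\le k\le k_{j+1}$, the Lipschitz bounds and (A.2) give

$$|\mathbf b_k-\mathbf b_{k_j}|\le\frac{C(D_j+m_j)}{\bar\mu_j}+\frac2{j+1},\qquad|\mathbf v_k-\mathbf g_k|\le D(\mathbf s_k)+\frac{CD(\mathbf x_k)}{\bar\mu_j}.$$

Unroll (B.1) and (B.2), using that $\bar\mu_j$ is nonincreasing. For $k$ in epoch $j$ we obtain

$$|\mathbf v_k-\mathbf g_k|\le\beta_j+\frac C{\bar\mu_j}\sum_{l\le j}(j-l+1)\rho^{j-l}m_l,\qquad\beta_j=C\sum_{l\le j}\frac{\rho^{j-l}}{l+1}.$$

Here $\|\beta\|_2\le C'$. The schedule bounds also give

$$\frac{\sqrt{t_j}\,m_l}{\bar\mu_j}\le\frac{\sqrt{t_jt_lA_l}}{\bar\mu_j}\le C'\theta\sqrt{(j-l+1)A_l}.$$

The kernel $(l+1)^{3/2}\rho^l$ is summable, so Young's inequality yields

$$\sum_k\alpha_k|\mathbf v_k-\mathbf g_k|^2\le C'(1+\theta^2A).$$

By (C.2), $\|D\|_2^2\le C'\theta A$. For small $\theta$, both multiples of $A$ are absorbed in (C.1). The proof ends as in Section C.1. □

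### C.3 PROOF OF THEOREM 4.4

Here constants, including those in $\mathcal O(\cdot)$, may depend on $n,\gamma$. Let $t=\tau\alpha$, and let $\bar x_j$ be a nearest point of $\mathcal M$ to $\hat x_{k_j}$.

**One epoch as an inexact step.** Since $\|v_{i,k}\|\le2$, Lemma B.1 gives $D_j=\mathcal O(t)$. All iterates of epoch $j$ therefore lie within $\mathcal O(t)$ of $\bar x_j$. Lemma A.1 gives $\|\bar x_j-\hat x_{k_j}\|=\mathcal O(t^2)$. By (A.5), the projections move the average by $\mathcal O(D_j^2+\tau\alpha^2)=\mathcal O(t^2)$ during the epoch.

Let $z_j$ be the average of $\nabla h_\mu(x_{i,k})$ over the agents and iterations of epoch $j$. Mixing preserves averages, so (A.1) gives

$$\bar x_{j+1}=\bar x_j-td_j+\mathcal O(t^2),\qquad d_j=P_{\bar x_j}(\nabla\bar f(\bar x_j)+z_j). \tag{C.3}$$

For all $x,y$, convexity and smoothness give

$$h_\mu(y)\ge h_\mu(\bar x_j)+\langle\nabla h_\mu(x),y-\bar x_j\rangle-\frac{\|x-\bar x_j\|^2}{2\mu}.$$

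Average over $x=x_{i,k}$, add the quadratic lower bound for $\bar f$, and bound the normal component by (A.1). For $y\in\mathcal M$ this yields

$$F_\mu(y)\ge F_\mu(\bar x_j)+\langle d_j,y-\bar x_j\rangle-\tfrac32\|y-\bar x_j\|^2-C't^2/\mu. \tag{C.4}$$

**Descent of an envelope.** Define $\varphi(x)=\min_{y\in\mathcal M}\{F_\mu(y)+\frac52\|y-x\|^2\}$. Let $y_j$ attain the minimum at $\bar x_j$, and put

$$r_j=\|y_j-\bar x_j\|,\qquad\Gamma_j=F_\mu(\bar x_j)-\varphi(\bar x_j)\ge0 .$$

Taking $y=y_j$ in (C.4) gives

$$\langle d_j,\bar x_j-y_j\rangle\ge\Gamma_j+r_j^2-C't^2/\mu.$$

Let $g=\operatorname{grad}F_\mu(\bar x_j)$, and test the minimum with $y\in\mathcal P_{\mathcal M}(\bar x_j-\beta g)$, where $\beta=c\mu$. By (A.6) for a single point, and since $\|y-\bar x_j\|\le2\beta\|g\|$, we get $\Gamma_j\ge(\frac34-10\beta)\beta\|g\|^2$. As $\|d_j-g\|=\mathcal O(t/\mu)$, it follows for small $c$ that

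$$\|d_j\|^2\le\frac{C'}\mu\Big(\Gamma_j+\frac{t^2}\mu\Big).$$

Now use $y_j$ as a candidate for $\varphi(\bar x_{j+1})$. By (C.3),

$$\begin{aligned}\varphi(\bar x_{j+1})&\le\varphi(\bar x_j)-5t(\Gamma_j+r_j^2)+C'\big(t^3/\mu+r_jt^2+t^2\|d_j\|^2+t^4\big)\\&\le\varphi(\bar x_j)-4tr_j^2+C't^3/\mu .\end{aligned}$$

The last step uses $t\le c'\mu$ and Young's inequality. Since $\varphi(x_0)-\inf\varphi\le3/2$, summing over the first $J$ epochs gives $\sum_{j<J}r_j^2\le C'(1/t+Jt^2/\mu)$.

**Certificates.** Optimality of $y_j$ gives $\|\operatorname{grad}F_\mu(y_j)\|\le5r_j$. By (A.3) and the Lipschitz bound on $S$, every iterate of epoch $j$ satisfies $\mathcal S(\mathbf x_k)\le C'(r_j+\mu+t)$. Averaging over the output index, with $J=\lceil K/\tau\rceil$, proves (4.2). □

## D PROOF OF THEOREM 5.1

We define the instances on $\mathbb R^m$. To place them on a compact manifold, take a smooth closed hypersurface in $\mathbb R^{m+1}$ of reach at least $1$ that contains a large flat disc in $\mathbb R^m\times\{0\}$. Rotating a long profile with a fixed smooth cap produces one. Extend all functions constantly in the last coordinate. If the disc is large enough in terms of $K$, all iterates stay in it and Algorithm 1 is exactly its Euclidean version.

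Fix sufficient parameters, let $t=\tau\alpha$, and take $\varepsilon$ small.

### D.1 RESTRICTIONS COMMON TO ALL RULES

**Lemma D.1.** *We have $\mu\le2\varepsilon$, $K\alpha\ge\varepsilon^{-2}/8$ and $K\ge c\tau\varepsilon^{-2}$.*

*Proof.* When $f_1=f_2$, every rule is gradient descent on $F_\mu$.

First take $h(u)=|u|$, $f_i(u)=-u/2$ and $x_0=\mu/2$. This is a fixed point with $S(x_0)\ge\mu/2$. Hence $\mu\le2\varepsilon$.

Next take $h=0$ and $x_0=0$. Let $f_i'$ equal $-2\varepsilon$ up to $1/(4\varepsilon)$, then rise with slope $1$ to zero and stay there. The initial gap is at most $1$. If $K\alpha<\varepsilon^{-2}/8$, every iterate has $S=2\varepsilon$, a contradiction.

The last bound is the known splitting argument. Carmon et al. (2020) construct a function $\sum_{l=1}^m\psi_l$ on $\mathbb R^m$ with these properties:

- $\psi_l$ depends only on coordinates $l-1$ and $l$, and its first and second derivatives are bounded by an absolute constant;
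- for $l\ge2$, $\nabla\psi_l$ vanishes wherever coordinate $l-1$ is zero;
- the sum has gap at most $12m$ at the origin, and its gradient has norm greater than $1$ wherever coordinate $m$ is zero.

Take $h=0$, $x_0=0$, $m=\lfloor c\varepsilon^{-2}\rfloor$ and $f_i(x)=4C\varepsilon^2\sum_{l\equiv i\ (\mathrm{mod}\ 2)}\psi_l(x/(C\varepsilon))$. For large $C$ and then small $c$, this is an instance. Neither agent owns two consecutive terms, so each epoch activates at most one new coordinate. Until coordinate $m$ is active, $S>2\varepsilon$. □

Since $\alpha\le\mu/2\le\varepsilon$, the lemma proves the bound for partial tracking. It also gives

$$K\ge\frac{\tau}{8\varepsilon^2t}. \tag{D.1}$$

It remains to bound $t$ for the other two rules. We label the agents $\pm$. Both instances below are symmetric under reflection, so the iterates have the form $(\pm u_k,w_k)$. Mixing fixes $w_k$ and multiplies $u_k$ by $\lambda_k$, where $\lambda_k=1/2$ at exchanges and $\lambda_k=1$ otherwise.

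### D.2 NO TRACKING

Suppose $t\ge t_*:=96\varepsilon^{3/2}$. Take

$$h(x)=\tfrac12\|x\|,\qquad f_\pm(u,w)=\mp\tfrac12u-(\tfrac12-2\varepsilon)w,\qquad x_0=(0,4\varepsilon).$$

Then $F\ge0$ and $F(x_0)=8\varepsilon^2$. Every subgradient of $h$ away from the origin has norm $1/2$, so $S(x)\ge\min\{2\varepsilon,\|x\|\}$. Also, $\nabla h_\mu(x)=x/\max\{2\|x\|,\mu\}$.

We show by induction that $u_k\ge0$ and $w_k\ge2\varepsilon$. While these bounds hold,

$$u_{k+1}\ge\Big(\lambda_k-\frac\alpha{4\varepsilon}\Big)u_k+\frac\alpha2\ge\lambda_k\min\{u_k,\varepsilon\}+\frac\alpha4 .$$

Thus $u_k\ge\min\{k\alpha/4,\varepsilon\}$ in the first epoch. Every epoch ends with $u\ge t_*/4$, and $u\ge t_*/8$ throughout the next one. Consequently $u_k\ge12\varepsilon^{3/2}$ whenever $k\alpha\ge t_*$.

The second coordinate satisfies

$$w_{k+1}\ge w_k+\alpha\Big(\frac{u_k^2}{4(u_k^2+w_k^2)}-2\varepsilon\Big).$$

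If $k\alpha\ge t_*$ and $w_k\le4\varepsilon$, the fraction is at least $144\varepsilon^3/(68\varepsilon^2)>2\varepsilon$. Hence $w$ can decrease only when $k\alpha<t_*$ or $w_k>4\varepsilon$, and then by at most $2\varepsilon\alpha$. It follows that $w_{k+1}\ge4\varepsilon-2\varepsilon(t_*+\alpha)\ge2\varepsilon$, which closes the induction.

Thus $S\ge2\varepsilon$ at both agents and at their midpoint, at every iteration. This contradicts sufficiency. So $t<96\varepsilon^{3/2}$, and (D.1) gives $K\ge c\tau\varepsilon^{-7/2}$. □

### D.3 FULL TRACKING

Let $\kappa=10^{-3}$, and let $c_0\le\kappa/12$ be a small absolute constant. Suppose, for a contradiction, that

$$t\ge2c_0^{-2}\varepsilon\log(1/\varepsilon)\qquad\text{and}\qquad K\le\tau\varepsilon^{-3}. \tag{D.2}$$

Put $\bar t=\min\{t,1\}$ and $a=c_0\bar t$. For small $\varepsilon$,

$$\mu\le2\varepsilon\le c_0a,\qquad 2\exp(-\bar t/(8\mu))\le\varepsilon^4. \tag{D.3}$$

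**The instance.** Let $\mathcal K$ be the kite with vertices $(0,0)$, $(\pm a,1)$ and $(0,1+\kappa a)$. Take

$$h=\operatorname{dist}(\cdot,\mathcal K),\qquad f_\pm(u,w)=-\tfrac12w\mp\psi(w)\zeta(u),\qquad x_0=0 .$$

The function $\psi$ is odd, equals $(w-w^2)/8$ on $[0,1/2]$, and equals $1/32$ on $[1/2,\infty)$. The function $\zeta$ is odd and smooth, with $\zeta(u)=u$ on $[-1,1]$, $|\zeta|\le2$ and $|\zeta'|,|\zeta''|\le1$.

The gradient of $f_\pm$ has norm below $1$ and is $5/8$-Lipschitz. The initial gap is $(1+\kappa a)/2$. Both initial gradients equal $(0,-1/2)$, so the trackers start exact.

Suppose $z\in\partial h(y)$ lies within $2\varepsilon$ of $(0,1/2)$. Then $\|z\|<1$, so $y\in\mathcal K$ and $y$ maximizes $\langle z,\cdot\rangle$ over $\mathcal K$. For small $\varepsilon$, this forces $y$ to be the top vertex. Hence

$$S(u,w)\ge2\varepsilon\qquad\text{whenever }w\le1+\kappa a-2\varepsilon. \tag{D.4}$$

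**The recursion.** Write $x_k=(u_k,w_k)$ for agent $+$. By symmetry, $s_{\pm,k}-b_{\pm,k}=(\pm\chi_k,0)$, with $\chi_0=0$. While $|u_k|\le1$, the force $B_k$ and the velocity $V_k=-s_{+,k}$ are

$$B_k=\big(\psi(w_k)-\chi_k,\ \tfrac12+\psi'(w_k)u_k\big),\qquad V_k=B_k-\nabla h_\mu(x_k).$$

With superscripts denoting components, the update is

$$x_{k+1}=(\lambda_ku_k,w_k)+\alpha V_k,\qquad\chi_{k+1}=\chi_k+(1-\lambda_k)V_k^u .$$

Let $\omega_k=\min\{k\alpha,1\}$. We prove by induction over epochs that

$$|\chi_k|\le\omega_k/64\qquad(k<K). \tag{D.5}$$

Since $V_0^u=0$, this holds for $k\le\tau$.

**Step 1: invariants.** As long as (D.5) holds, we claim that

$$u_k\ge0,\qquad\operatorname{dist}(x_k,\mathcal K)\le\mu,\qquad\min\{k\alpha/2,1-\alpha\}\le w_k\le2\omega_k. \tag{D.6}$$

Assume (D.6) at $k$. Then $u_k\le a+\mu\le1$ and $\psi(w_k)\ge\omega_k/32$. It follows that $B_k^u\ge\omega_k/64$, $\|B_k\|\le1$ and $\|V_k\|\le2$. Also, $\nabla h_\mu(x_k)=(x_k-\Pi x_k)/\mu$, where $\Pi$ projects onto $\mathcal K$.

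Evenness gives $\partial_uh_\mu(x_k)\le u_k/\mu$. Since $\alpha\le\mu/2$, we get $u_{k+1}\ge0$.

For $\beta\le\mu$, the point $x_k+\beta V_k$ lies within $(1-\beta/\mu)\mu+\beta=\mu$ of $\mathcal K$. This handles local steps. At an exchange, $x_{k+1}=\frac12(x_k+2\alpha V_k)+\frac12(0,w_k)$, and both points lie within $\mu$ of $\mathcal K$.

If $w_k\le1$, then $\partial_wh_\mu(x_k)\le0$ and $V_k^w\ge1/2$. In all cases $-1/2\le V_k^w\le2$, and $w_{k+1}\le1+\kappa a+\mu\le2$. This proves (D.6) at $k+1$.

**Step 2: coordinates along the right side.** Put

$$\ell=\sqrt{1+a^2},\qquad\mathbf n=\frac{(1,-a)}\ell,\qquad\mathbf e=\frac{(a,1)}\ell,\qquad p=\langle x,\mathbf n\rangle,\qquad q=\langle x,\mathbf e\rangle .$$

An iterate satisfying (D.6) falls into one of two cases.

(i) The point $\Pi x$ lies on the closed edge from $(0,0)$ to $(a,1)$. Then $p\ge0$, because $a\le\kappa$, and

$$\nabla h_\mu(x)=\big(p\,\mathbf n+(q-\ell)_+\mathbf e\big)/\mu. \tag{D.7}$$

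(ii) Otherwise, either $x\in\mathcal K$, or $w>1$ and $x-\Pi x$ is a positive multiple of $(\kappa',1)$ with $0\le\kappa'\le\kappa$. Since $w_k>1$ forces $\omega_k\ge1/2$, in both situations

$$\partial_uh_\mu(x)\le\kappa,\qquad p/\mu\le\langle\nabla h_\mu(x),\mathbf n\rangle\le2\kappa\omega_k.$$

**Step 3: the velocity at an exchange.** Let $j\ge1$, assume (D.5) up to $k_j$, and put $\omega=\omega_{k_j}\ge\bar t$. Consider the indices with $jt-\bar t/2\le k\alpha\le jt$. No exchange occurs among them before $k_j$, and $\omega/2\le\omega_k\le\omega$. For small $c_0$,

$$\eta_k:=\langle B_k,\mathbf n\rangle\ge(\omega/128-a)/\ell\ge\omega/200 .$$

Set $\vartheta=2\kappa\omega=\omega/500$. If $p_k\le\vartheta\mu$, then $p$ increases by at least $\alpha(\eta_k-\vartheta)\ge3\alpha\omega/1000$. If $p_k>\vartheta\mu$, then case (i) holds and

$$p_{k+1}=(1-\alpha/\mu)p_k+\alpha\eta_k>\vartheta\mu.$$

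Initially $p\ge-2a\omega$. Thus, after a duration at most $C(a+\mu)\le\bar t/8$, formula (D.7) holds through $k_j$. From then on,

$$\langle V_{k+1},\mathbf n\rangle=(1-\alpha/\mu)\langle V_k,\mathbf n\rangle+\eta_{k+1}-\eta_k,\qquad|\eta_{k+1}-\eta_k|\le2\alpha .$$

By (D.3), $|\langle V_{k_j},\mathbf n\rangle|\le\varepsilon^4+2\mu$. Since $V^u=(\langle V,\mathbf n\rangle+a\langle V,\mathbf e\rangle)/\ell$, we conclude that

$$|V^u_{k_j}|\le3a. \tag{D.8}$$

If $jt\ge3$, the bound improves. On the same indices $w_k\ge1-\alpha$, so $B_k$ is constant and $q_k\ge\ell-a^2-\alpha$. Once (D.7) holds, $q$ increases at speed at least $1/3$ until $q\ge\ell$, and it then stays at least $\ell$. This takes a further duration at most $\bar t/8$. Afterwards $V_{k+1}=(1-\alpha/\mu)V_k$. By (D.3) and $u=(p+aq)/\ell$,

$$|V^u_{k_j}|\le\varepsilon^4\quad\text{and}\quad u_{k_j}\ge a\qquad\text{if }jt\ge3. \tag{D.9}$$

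**Step 4: closing the induction.** Among exchanges $1,\dots,j$, at most $\min\{j,3/t\}\le3\omega/t$ occur before time $3$. By (D.2), there are at most $\varepsilon^{-3}$ others, and they exist only if $\omega=1$. Hence (D.8) and (D.9) give

$$|\chi_{k_j+1}|\le\frac12\Big(\frac{9a\omega}t+\varepsilon\omega\Big)\le\frac{(9c_0+\varepsilon)\omega}2\le\frac\omega{64}.$$

The correction is constant until the next exchange, so (D.5) extends to $k_{j+1}$.

**Step 5: the output.** By Lemma D.1, every possible output index lies in an epoch $j$ with $k_j\ge K/4$, and hence $jt\ge3$. By (D.9), this epoch begins with $u\ge a$. After its exchange, $u\ge a/2-\alpha\ge a/3$.

During the rest of the epoch, $u\le a/2$ implies $p<0$. Case (ii) then applies and gives $V^u\ge1/64-\kappa>0$. If instead $u>a/2$, the next value is at least $a/2-\alpha$. Thus $u\ge a/3$ throughout the epoch.

The kite lies in the half-plane $\kappa u+w\le1+\kappa a$, and the iterate lies within $\mu$ of the kite. By (D.3),

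$$w_k\le1+\kappa a-\kappa a/3+2\mu\le1+\kappa a-2\varepsilon .$$

Now (D.4) gives $S\ge2\varepsilon$ at both agents and at their midpoint, for every possible output index. This contradicts sufficiency.

Therefore one of the inequalities in (D.2) fails. In either case, using (D.1) for the first, we obtain $K\ge c\tau\varepsilon^{-3}/\log(1/\varepsilon)$. □
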